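# How Many Power Levels Does Minimum-Power Multicast Need?

Claude

*Autonomous unpublished manuscript*

**Abstract**—Wan, Călinescu and Yi (2004) showed that three heuristics which prune a precomputed broadcast tree can be far from optimal for minimum-power multicast. Their remedies let each node choose its power anew in each session. We ask how much of this freedom is necessary. Each node receives a menu of power levels, chosen from the node positions and the path-loss exponent before any session is known. For unidirectional multicast in $\mathbb R^d$, with fixed dimension $d\ge2$ and path-loss exponent $\kappa>1$, we prove that the worst-case number of levels per node needed to serve every session within $1+\epsilon$ of its minimum power is $\epsilon^{-\gamma+o(1)}$, where $\gamma=\min\{1,(d-1)/(\kappa-1)\}$. Thus, in the plane with $\kappa\ge2$, the worst-case relative loss of the best $L$-level menus is $L^{-(\kappa-1)+o(1)}$. Two levels per node give a constant ratio, and one level does not. If the source is known in advance, one level suffices. In the plane with $\kappa\ge2$, these single levels can be chosen to form a constant-approximate broadcast, so that every multicast from that source is served within a constant factor just by switching nodes off. No fixed tree has this property in general.

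**Index Terms**—Approximation algorithms, discrete power levels, multicast routing, power control.

## I. INTRODUCTION

A node in a wireless network can save energy by lowering its transmission power, and one omnidirectional transmission can serve many receivers. Algorithms for minimum-power multicast exploit both facts. They usually assume that a node may use any power and may change it from session to session. A radio, however, offers a short list of settings. This paper determines how long that list has to be.

Let $V$ be a set of $n\ge2$ nodes in $\mathbb R^d$. A transmission of radius $r$ from $u$ costs power $r^\kappa$ and reaches all nodes in the closed ball $B(u,r)$. Throughout, $d\ge2$ and $\kappa>1$ are fixed, and all implicit constants depend only on them.

A *session* $(s,D)$ consists of a source $s$ and a nonempty set $D\subseteq V\setminus\{s\}$ of destinations. A *routing* assigns radii $r_v\ge0$ so that every destination is reachable from $s$ along arcs $uv$ with $\|uv\|\le r_u$. Its power is $\sum_v r_v^\kappa$, and $\mathrm{opt}(s,D)$ is the minimum power. Without increasing its power, any routing can be put in *arborescence form*, in which each radius is the distance to the farthest child in an arborescence rooted at $s$. This is the Min-Power Asymmetric Multicast Routing problem of [13].

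A *menu system* gives each node $v$ a finite set $M_v$ of positive radii. It may depend on $V$ and $\kappa$, but not on the session. Its *size* is $\max_v|M_v|$. Its *ratio* is the maximum, over all sessions, of the least power of a routing with every $r_v\in M_v\cup\{0\}$, divided by $\mathrm{opt}(s,D)$. A node pays for the radius it selects, even if a smaller one would have reached the same receivers.

### A. Constant Ratio

Wieselthier *et al.* [14] proposed to compute one broadcast tree and prune it for each multicast group. This fixes a menu for every node, namely the distances to its children. Wan *et al.* [13] proved that the three resulting heuristics have ratio $\Omega(n)$. They obtained constant ratios in the plane, for $\kappa\ge2$, by computing a new Steiner tree for each session. Their heuristics SPF and MIPF place no restriction on the radii. Pruning fixes both the routes and the radii, so it is natural to ask which of the two is responsible for the loss.

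Fixing the routes is the subject of universal Steiner trees [10], [6]. The online lower bound of Alon and Azar [2] implies that, in general, no fixed tree has constant ratio (Lemma 1).

Fixing the radii is much less harmful. In the plane with $\kappa\ge2$, bounded-degree power spanners such as that of Kanj and Perković [11] already give menus of constant size and constant ratio, through the Steiner tree bound of [13]. Abu-Affash *et al.* [1] construct a low-cost range assignment whose communication graph is an energy spanner. They charge a path by its link lengths, however, and not by the assigned powers. In work on prescribed power levels [7], [12], the levels are part of the input.

We show that the least menu size giving a constant ratio is exactly two (Lemma 2 and Theorem 6), and that it is one when the source is known (Theorem 7). In the plane with $\kappa\ge2$, the single levels can also form a constant-approximate broadcast (Corollary 8). So pruning does achieve a constant ratio when it is applied to a suitable range assignment instead of a tree.

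### B. Ratio Close to One

Let $L(\epsilon)$ be the least integer such that every finite $V\subset\mathbb R^d$ has a menu system of size at most $L(\epsilon)$ and ratio at most $1+\epsilon$. Rounding radii to a geometric progression uses $O(\epsilon^{-1}\log\Delta)$ levels, where $\Delta$ is the ratio of the largest to the smallest distance. This does not even show that $L(\epsilon)$ is finite.

For unicast in the plane with $2\le\kappa\le5$, the spanner of [11] has degree $k+5$ and stretch $1+2^\kappa\sin^\kappa(\pi/k)$, for $k\ge8$. Hence $O(\epsilon^{-1/\kappa})$ levels suffice for unicast. For multicast, the Steiner tree argument loses the factor $6$ of [4], because it ignores the sharing of transmissions. We know of no earlier bound on $L(\epsilon)$.

Our main result (Theorems 3 and 10) is
$$L(\epsilon)=\epsilon^{-\gamma+o(1)}\quad(\epsilon\to0),\qquad \gamma=\min\Big\{1,\frac{d-1}{\kappa-1}\Big\}.$$
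In the plane with $\kappa\ge2$ the exponent is $1/(\kappa-1)$, so multicast needs polynomially more levels than the unicast bound above. For $\kappa>d$, the exponent arises because the useful radii of a node can form a Cantor-like set. An interval of radii of length $\delta$ can contain about $\delta^{-(d-1)}$ useful subintervals of length $\delta^\kappa$. The lower bound builds such a set, and the upper bound shows that no substantially larger one is needed.

Section II contains the lower bounds, Section III the menu constructions, and Section IV a summary.

## II. FIXED TREES AND SHORT MENUS ARE NOT ENOUGH

We start with fixed trees. Alon and Azar [2] proved that every online algorithm for Euclidean Steiner tree has competitive ratio $\Omega(\log m/\log\log m)$, even when all requests are points of the $m\times m$ grid. We adapt the passage from online to universal algorithms used in [10].

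*Lemma 1:* Let $\kappa\ge2$ and let $V$ be the $m\times m$ unit grid, with $n=m^2$. For some source, pruning any fixed spanning arborescence has ratio $\Omega(\log n/\log\log n)$.

*Proof:* Suppose every source has an arborescence with pruning ratio at most $\alpha$. Define an online Steiner tree algorithm as follows. The first request is the source. After each request, prune its arborescence to the requests so far. The resulting radii $r_v$ never decrease, and each is zero or at least one. Buy every unit grid edge with both ends in one of the balls $B(v,r_v)$.

The grid points in such a ball induce a connected graph with $O(r_v^2)=O(r_v^\kappa)$ edges. So the bought graph connects the requests and has length $O(\alpha\cdot\mathrm{opt})$. A unit hop costs power one. Hence $\mathrm{opt}$ is at most the length of a rectilinear minimum spanning tree of the requests, which is within a constant factor of their Euclidean Steiner tree. The algorithm is therefore $O(\alpha)$-competitive. ■

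Next, we consider menus with a single level.

*Lemma 2:* The best ratio of a menu system of size one is unbounded over three-node networks.

*Proof:* Place $a,b,c$ on a line at $0,\xi,1$, with $\xi<1/2$. For the session $(a,\{c\})$ to be feasible, $a$ or $b$ must have a radius of at least $1-\xi$. The session from that node to the other one of $a,b$ then costs at least $(1-\xi)^\kappa$, whereas its optimum is $\xi^\kappa$. Let $\xi\to0$. ■

Finally, we give the main lower bound. Its instance has a single source, whose useful radii are encoded by $J$ nested classes of destinations.

*Theorem 3:* For all sufficiently small $\epsilon$,
$$L(\epsilon)\ge\epsilon^{-\gamma}\,(\log(1/\epsilon))^{-O(\log\log\log(1/\epsilon))}.$$
This holds even if the source is known in advance.

*Proof:* Put $q=\min\{d,\kappa\}-1$. Then $0<q\le d-1$, $\kappa-q\ge1$ and $\gamma=q/(\kappa-1)$. For an integer $J\ge1$, put
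$$A=3^{d-1},\qquad\Lambda=\kappa2^{\kappa-1},\qquad\ell=\frac1{2dJ},\qquad\eta=\frac1{(\Lambda+1)AJ}.$$
Let $0<\delta_1\le\ell$. For $1\le j\le J$, define
$$\delta_{j+1}=\eta\,\delta_j^\kappa,\qquad m_j=\lceil\ell^{d-1}\delta_j^{-q}\rceil\le2\delta_j^{-q}.$$
Since $\eta\le1/2$ and $\kappa-q\ge1$,
$$m_j\delta_{j+1}\le\delta_j.\tag{1}$$
We choose $J$ and $\delta_1$ at the end.

*Directions.* Inside $[0,1/d]^{d-1}$, take $J$ cubes of side $\ell$ at mutual distance at least $\ell$. In the $j$th cube, choose $m_j$ points of a grid of spacing $\sigma_j=\delta_j^{q/(d-1)}\ge\delta_j$. Lift them to the unit sphere by $x\mapsto(x,\sqrt{1-\|x\|^2})$, and call the results $e_{j,1},\dots,e_{j,m_j}$. The lift does not decrease distances, so the following hold.

(a) Each $e_{j,t}$ is at distance at least $\delta_j$ from every other chosen direction.

(b) A ball of radius $r\ge\delta_j$ contains at most $A(r/\delta_j)^\kappa$ of the directions $e_{j,t}$.

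To check (b), note that the count is at most $(1+2r/\sigma_j)^{d-1}$. This is at most $A$ if $r\le\sigma_j$. It is at most $Ar^{d-1}\delta_j^{-q}\le A(r/\delta_j)^q$ if $\sigma_j\le r\le1$. If $r\ge1$, the count is at most $m_j\le A(r/\delta_j)^q$.

*Nodes.* Put the source $s$ at the origin. For every tuple $I=(i_1,\dots,i_j)$ with $1\le j\le J$ and $1\le i_l\le m_l$, let
$$\rho(I)=1+\sum_{l=1}^{j}i_l\,\delta_{l+1},\qquad v(I)=\rho(I)\,e_{j,i_j}.$$
We call $v(I)$ a node of *class* $j$ and *weight* $\delta_{j+1}$. By (1), $1<\rho(I)\le1+J\ell\le2$.

Distinct tuples of length $j$ have values of $\rho$ that differ by at least $\delta_{j+1}$. This is clear if they agree in the first $j-1$ entries. Otherwise, by induction and (1), the difference is at least $\delta_j-(m_j-1)\delta_{j+1}\ge\delta_{j+1}$.

It follows that a node of class $j$ is at distance at least $\delta_j$ from every other node. For nodes in different directions, use (a) and the fact that radial projection onto the unit ball does not increase distances. Two nodes in the same direction have the same class and the same last index. Their prefixes of length $j-1$ differ, so their distance is at least $\delta_j$.

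*Sessions.* Fix a tuple $I=(i_1,\dots,i_J)$ of full length. Write $\rho=\rho(I)$ and let
$$D_I=\{v(i_1,\dots,i_{j-1},t):1\le j\le J,\ 1\le t\le i_j\}.$$
List $D_I$ by distance from $s$. Each distance exceeds the previous one by the weight of the node, starting from the value $1$. The last node has class $J$ and distance $\rho$. In particular, $\mathrm{opt}(s,D_I)\le\rho^\kappa\le2^\kappa$.

We claim that every routing for $(s,D_I)$ with $r_s\notin[\rho,\rho+\delta_{J+1})$ has power at least $\rho^\kappa+\delta_{J+1}$.

This is clear if $r_s\ge\rho+\delta_{J+1}$. Otherwise $1\le r_s<\rho$. Let $H$ be the total weight of the destinations outside $B(s,r_s)$. The ordering of $D_I$ gives $H\ge\rho-r_s$ and $H\ge\delta_{J+1}$. Each of these destinations is reached by some node other than $s$ and itself.

Suppose a node $y\ne s$ reaches a destination of class $j$ other than itself. Then $r_y\ge\delta_j$. The destinations of class $j$ have distinct directions, and those reached by $y$ have directions within $r_y$ of the direction of $y$. By (b), their total weight is at most
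$$A(r_y/\delta_j)^\kappa\,\delta_{j+1}=A\eta\,r_y^\kappa.$$
Summing over $j$ and $y$ gives $\sum_{y\ne s}r_y^\kappa\ge(\Lambda+1)H$. The function $x^\kappa$ is $\Lambda$-Lipschitz on $[1,2]$, so the total power is at least
$$\rho^\kappa-\Lambda(\rho-r_s)+(\Lambda+1)H\ \ge\ \rho^\kappa+H\ \ge\ \rho^\kappa+\delta_{J+1}.$$
This proves the claim.

*Counting.* Suppose $\delta_{J+1}=2^{\kappa+1}\epsilon$. By the claim, a menu system of ratio at most $1+\epsilon$ gives $s$ a radius in each of the disjoint intervals $[\rho(I),\rho(I)+\delta_{J+1})$. Since $\delta_{J+1}/\delta_1=\eta^J\prod_{j\le J}\delta_j^{\kappa-1}$,
$$|M_s|\ \ge\ \prod_{j=1}^Jm_j\ \ge\ \ell^{(d-1)J}\Big(\frac{\delta_1\eta^J}{\delta_{J+1}}\Big)^{\gamma}.\tag{2}$$

It remains to choose the parameters. Write $x=2^{\kappa+1}\epsilon$, and let $\theta_J=\ell\eta^{1/(\kappa-1)}$, regarded as a function of $J$. Then $(J+1)^{-O(1)}\le\theta_J\le1/4$. Let $J$ be the largest integer with $x^{\kappa^{-J}}\le\theta_J$. It exists for small $\epsilon$, and $J=O(\log\log(1/\epsilon))$.

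Running the recursion backward from $\delta_{J+1}=x$ gives
$$x^{\kappa^{-J}}\le\delta_1\le x^{\kappa^{-J}}\eta^{-1/(\kappa-1)}\le\ell,$$
as required. The maximality of $J$ also gives $\delta_1>\theta_{J+1}^\kappa$. So (2) is at least $\epsilon^{-\gamma}(J+1)^{-O(J)}$. ■

## III. MENU CONSTRUCTIONS

All constructions in this section take a routing in arborescence form and simulate its transmissions from the root downward. A node is *informed* once it holds the message. If a simulation asks one node for several radii, the node uses only the largest. This reaches the same nodes and does not increase the power. The menus and the simulations can be computed in time polynomial in $n$ and, where relevant, $1/\epsilon$.

### A. Constant Ratio

We use a standard hierarchy of nets, as in [9], with representatives shared out as in [5].

Let $N_i=V$ for all sufficiently small integers $i$. Let $N_i$ be a maximal subset of $N_{i-1}$ whose pairwise distances exceed $8^i$. Link each point of $N_{i-1}$ to a nearest point of $N_i$. Following the links from $u$ leads to a point $a_i(u)\in N_i$ with $\|u\,a_i(u)\|\le\frac87\,8^i$. The *level-$i$ cell* of $u$ is
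$$C_i(u)=\{v:a_i(v)=a_i(u)\}.$$
Its diameter is less than $3\cdot8^i$.

A *cluster* is a set that is a cell at some level. Under inclusion, the clusters form a tree with root $V$ and singleton leaves, and every non-leaf has at least two children. For a cluster $X\ne V$, let $t(X)$ be the highest level at which $X$ is a cell, and let $R(X)=8^{t(X)}$. The parent $X^+$ is a cell at level $t(X)+1$, so
$$\operatorname{diam}X^+<24R(X).\tag{3}$$

*Lemma 4:*

(i) If $C_{i+1}(u)=C_i(u)$, then all nodes of $B(u,8^i)$ lie in $C_i(u)$.

(ii) For distinct nodes $u$ and $x$, some cluster $X\ne V$ containing $u$ has $\|ux\|/64\le R(X)<8\|ux\|$. In particular, $R(\{u\})<8\|ux\|$.

*Proof:* (i) Suppose a node $x\in B(u,8^i)$ lies outside $C_i(u)$. Then $p=a_i(u)$ and $p'=a_i(x)$ are distinct, and $\|pp'\|<4\cdot8^i$.

If $p\notin N_{i+1}$, then $p$ links to another point of $N_i$, and that point lies in $C_{i+1}(u)\setminus C_i(u)$. If $p\in N_{i+1}$, every other point of $N_{i+1}$ is more than $8^{i+1}$ from $p$, and hence more than $4\cdot8^i$ from $p'$. So $p'$ links to $p$, and $x\in C_{i+1}(u)$. In both cases the cell grows.

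(ii) Let $8^{i-1}<\|ux\|\le8^i$ and $X=C_{i-2}(u)$. The diameter bound gives $x\notin X$. By (i), $X$ cannot equal $C_{i+1}(u)$. Thus $i-2\le t(X)\le i$. ■

Each cluster $X$ gets a *representative* $w(X)\in X$ and a *spare*. A singleton uses its node for both. A larger cluster takes the spares of two of its children, and makes one its representative and the other its spare. Thus each node represents at most one non-singleton cluster. For any one prescribed node $s_0$, we can make $s_0$ the spare of every cluster containing it. Then $s_0$ represents only $\{s_0\}$.

The *basic menus* give $w(X)$ the radius $24R(X)$, for every cluster $X\ne V$. They have size at most two. To *fire* $X$ is to make this transmission. It reaches $X^+$ by (3), and it reaches $B(u,R(X))$ for every $u\in X$.

*Lemma 5:* Let $Y$ be a cluster with $u\in Y\subseteq C_i(u)$, and suppose all of $Y$ is informed. Fire, in increasing order, the clusters $X\ne V$ with $Y\subseteq X$ and $t(X)\le i$. This informs all nodes of $B(u,8^i)$ and uses power at most $2(24\cdot8^i)^\kappa$.

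*Proof:* Each firing informs the next cluster, including its representative. So the firings are possible, and $Z=C_i(u)$ becomes informed. If $Z\ne V$ and $t(Z)=i$, then $Z$ fires and reaches $B(u,8^i)$. Otherwise $C_{i+1}(u)=C_i(u)$, and Lemma 4(i) applies. The fired clusters have distinct levels, so their powers are bounded by a geometric series. ■

Take $Y=\{u\}$, and put $C_0=2\cdot192^\kappa$. Lemma 5 gives the following property.

(∗) *With the basic menus, any informed node $u$ can inform all nodes of any ball $B(u,r)$ using power at most $C_0r^\kappa$.*

*Theorem 6:* Every network has a menu system of size at most two and ratio at most $C_0$.

*Proof:* Apply (∗) to each transmission of an optimal routing. ■

The radius of a singleton cluster is needed only to get the message started. A relay can do without it if its parent transmits somewhat farther than necessary.

*Theorem 7:* For every network and every source $s$, there is a menu system of size one whose ratio over the sessions with source $s$ is $O(1)$.

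*Proof:* Choose representatives with $s_0=s$. Delete from the basic menus the radii of all singleton clusters except $\{s\}$. Each node keeps at most one radius.

Take a routing in arborescence form. For each node $u$ with $r_u>0$, in order from the root, we inform $B(u,200r_u)$ using additional power $O(r_u^\kappa)$.

First we make sure that the cluster $\{u\}^+$ is informed. If $u=s$, we fire $\{s\}$, which has $R(\{s\})<8r_s$ by Lemma 4(ii). If $u$ has a parent $p$, then $R(\{u\})<8r_p$ by the same lemma. Hence (3) gives $\{u\}^+\subseteq B(p,193r_p)$, and this ball is already informed.

Now let $i$ be least with $8^i\ge200r_u$. The cluster $\{u\}^+$ is a cell at level $t(\{u\})+1$, and $8R(\{u\})<64r_u<8^i$. So $\{u\}^+\subseteq C_i(u)$. Apply Lemma 5 with $Y=\{u\}^+$. It informs $B(u,200r_u)$ using power $O(r_u^\kappa)$, and it fires no singleton. ■

Every cluster $X$ fired on behalf of $u$ in this proof contains $u$ and has $R(X)<1600r_u$. This lets us discard enough radii to make their total power small. Let $G$ be the complete graph on $V$ with edge weights $\|uv\|^\kappa$, and let $\omega$ denote total weight. We use two published facts.

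- For $d=2$ and $\kappa\ge2$, a minimum Steiner tree for $\{s\}\cup D$ in $G$ has weight at most $6\,\mathrm{opt}(s,D)$. This is [13, Lemma 4] with the constant of [4].
- Every connected edge-weighted planar graph has a spanning subgraph that stretches distances by at most $3$ and weighs at most twice a minimum spanning tree [3].

*Corollary 8:* Let $d=2$ and $\kappa\ge2$. For every source $s$, there is a broadcast routing of power $O(\mathrm{opt}(s,V\setminus\{s\}))$ with the following property. For every $D$, setting some of its radii to zero leaves a routing for $(s,D)$ of power $O(\mathrm{opt}(s,D))$.

*Proof:* The Gabriel graph [8] joins $u$ and $v$ when the closed disk with diameter $uv$ contains no other node. It is planar. If that disk contains another node $z$, then $uz$ and $zv$ are shorter than $uv$, and $\|uz\|^\kappa+\|zv\|^\kappa\le\|uv\|^\kappa$. By induction on length, the Gabriel graph has the same distances and the same minimum spanning tree weight as $G$. So it has a subgraph $H$ of stretch at most $3$ with $\omega(H)\le12\,\mathrm{opt}(s,V\setminus\{s\})$.

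Let $\lambda_u$ be the Euclidean length of the longest edge of $H$ at $u$. From the menus of Theorem 7, keep the radius of a cluster $X$ only if $R(X)<1600\lambda_u$ for some $u\in X$. The clusters containing a given node have distinct levels. Hence the kept radii have total power $O(\sum_u\lambda_u^\kappa)=O(\omega(H))$.

For any $D$, the graph $H$ contains a tree connecting $\{s\}\cup D$ of weight at most $18\,\mathrm{opt}(s,D)$. Oriented from $s$, this tree is a routing of no greater power, with $r_u\le\lambda_u$ for all $u$. Its simulation in Theorem 7 uses only kept radii. The case $D=V\setminus\{s\}$ shows that the kept radii form a broadcast routing. ■

### B. Ratio $1+\epsilon$

We first treat one node and one range of radii $[a,2a]$. A radius can be omitted if the nodes that it adds are cheap to reach through the basic menus. We then use the clusters to limit the number of ranges that each node has to serve.

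*Lemma 9:* Let $1/\epsilon\ge64$ be an integer, let $w\in V$, and let $a>0$. There is a set $S(w,a)$ of radii with the following properties.

1. For every $r\in[a,2a]$, the node $w$ can inform $B(w,r)$ with power at most $(r+\epsilon a)^\kappa$, using one radius from $S(w,a)$ and the basic menus.
2. $|S(w,a)|\le1+1/\epsilon$.
3. If $\kappa>d$, then $|S(w,a)|\le\epsilon^{-\gamma}(\log(1/\epsilon))^{O(1)}$.

*Proof:* Rescale so that $a=1$; property (∗) is unaffected. Order the nodes by distance from $w$, breaking ties arbitrarily. For $v\ne w$, let $\delta(v)$ be the distance from $v$ to the nearest earlier node. For an interval $I$, put
$$W(I)=C_0\sum_{v:\ \|wv\|\in I}\delta(v)^\kappa.$$
Scan the radii $1,1+\epsilon,\dots,2$. Keep $1$. Keep a later radius $\rho$ if $W((\rho',\rho])>\rho-\rho'$, where $\rho'$ is the last radius kept. Let $S$ be the set of kept radii. Property 2 is immediate.

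For property 1, round $r$ up to a scanned radius $\rho$. If $\rho\in S$, transmit at radius $\rho$. Otherwise, transmit at the last kept radius $\rho'<\rho$. Then inform the remaining nodes of $B(w,\rho)$ in order, each from its nearest earlier node, using (∗). The power is at most
$$\rho'^\kappa+W((\rho',\rho])\le\rho'^\kappa+\rho-\rho'\le\rho^\kappa.$$

For property 3, assume $\kappa>d$. A *gap* is an interval $I=(\rho',\rho]$ between consecutive elements of $S$. Every gap satisfies $\epsilon\le|I|\le1$ and $|I|<W(I)$. For $y>0$, define
$$F(y)=1+\sum_{\text{gaps }I}\min\{1,|I|/y\}.$$
Then $|S|=F(\epsilon)$ and $F(y)\le1+1/y$. The function $F(y)$ is nonincreasing, and $yF(y)$ is nondecreasing. The $y$-neighborhood of $S$ has length at most $2yF(y)$. We will prove that, for some constant $C\ge1$,
$$F(y^\kappa)\le C\,y^{-(d-1)}F(y)\qquad(0<y\le1).\tag{4}$$

*Packing.* Consider the nodes with $\|wv\|\in(1,2]$. They have $\delta(v)\le2$. For $\delta\in\{1,\frac12,\frac14,\dots\}$, say that $v$ has *type* $\delta$ if $\delta<\delta(v)\le2\delta$. Two nodes of type $\delta$ are more than $\delta$ apart, by the definition of $\delta(v)$ for the later one. So the balls of radius $\delta/2$ around them are disjoint, and they lie in $B(w,3)$. Comparing volumes gives the following bound.

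(†) If the $(\delta/2)$-neighborhood of a set $E\subseteq\mathbb R$ has length $\mu$, then $O(\mu\delta^{-d})$ nodes of type $\delta$ have $\|wv\|\in E$.

*Light and heavy nodes.* Let $b\in(0,1)$ be a small constant. A node of type $\delta$ whose distance from $w$ lies in a gap $I$ is *light* if $\delta\le b|I|$, and *heavy* otherwise. By (†), the light nodes contribute to $W(I)$ at most
$$O\Big(\sum_{\delta\le b|I|}|I|\,\delta^{\kappa-d}\Big)=O(b^{\kappa-d}|I|).$$
Since $\kappa>d$, we can fix $b$ so that this is at most $|I|/2$. Every gap therefore satisfies
$$|I|\le2C_0\sum_{v\text{ heavy},\ \|wv\|\in I}\delta(v)^\kappa.\tag{5}$$

For a heavy node of type $\delta$, the distance $\|wv\|$ is within $\delta/b$ of $S$. The $(\delta/b+\delta/2)$-neighborhood of $S$ has length $O(\delta F(\delta))$. By (†), there are $O(\delta^{1-d}F(\delta))$ heavy nodes of type $\delta$, over all gaps together.

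*The recurrence.* The function $x\mapsto\min\{1,x\}$ is subadditive on $[0,\infty)$. So (5) gives
$$F(y^\kappa)\le1+O\Big(\sum_\delta\delta^{1-d}F(\delta)\min\{1,(\delta/y)^\kappa\}\Big).$$
For $\delta\ge y$, we have $F(\delta)\le F(y)$. These terms sum to $O(y^{1-d}F(y))$, because $d\ge2$.

For $\delta<y$, we have $F(\delta)\le(y/\delta)F(y)$. These terms sum to at most
$$y^{1-\kappa}F(y)\sum_{\delta<y}\delta^{\kappa-d}=O(y^{1-d}F(y)),$$
because $\kappa>d$. Since also $1\le y^{1-d}F(y)$, this proves (4).

Apply (4) a total of $J=\lceil\log_\kappa\log_2(1/\epsilon)\rceil$ times. As $\epsilon^{\kappa^{-J}}\ge1/2$, we obtain
$$F(\epsilon)\le C^J\,\epsilon^{-(d-1)(\kappa^{-1}+\dots+\kappa^{-J})}\,F(\epsilon^{\kappa^{-J}})\le3C^J\epsilon^{-(d-1)/(\kappa-1)}.$$
Finally, $C^J=(\log(1/\epsilon))^{O(1)}$. ■

*Theorem 10:* For all sufficiently small $\epsilon$, we have $L(\epsilon)=O(\epsilon^{-1}\log(1/\epsilon))$. If $\kappa>d$, then also
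$$L(\epsilon)\le\epsilon^{-(d-1)/(\kappa-1)}(\log(1/\epsilon))^{O(1)}.$$
Moreover, any given routing can be converted to one that uses these menus, with its power multiplied by at most $1+\epsilon$.

*Proof:* It suffices to obtain a factor $1+O(\epsilon)$ when $1/\epsilon\ge64$ is an integer. Start with the basic menus. For every cluster $X\ne V$, add to the menu of $w(X)$ the sets $S(w(X),a)$ for all powers of two $a$ with
$$R(X)/16\le a\le2R(X)/\epsilon.\tag{6}$$
There are $O(\log(1/\epsilon))$ such values, and each node represents at most two clusters. Lemma 9 then gives the stated menu sizes.

Consider a transmission of radius $r>0$ from $u$ in a routing in arborescence form. Then $r=\|ux\|$ for some node $x$. Let $X\ne V$ be the smallest cluster containing $u$ with $R(X)\ge\epsilon r$. By Lemma 4(ii), it exists and has $R(X)<8r$. Either $X=\{u\}$, or $X$ is the parent of a cluster $Z$ with $R(Z)<\epsilon r$. In both cases $w=w(X)$ is within $24\epsilon r$ of $u$, by (3).

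First inform $w$ from $u$ using (∗), at power at most $C_0(24\epsilon r)^\kappa$. Next put $r'=(1+24\epsilon)r$, so that $B(u,r)\subseteq B(w,r')$. Let $a$ be the power of two with $a\le r'<2a$. It satisfies (6), because
$$R(X)/16<r/2<a\le2r\le2R(X)/\epsilon.$$
By Lemma 9, $w$ can inform $B(w,r')$ with power at most $((1+\epsilon)r')^\kappa$. The two steps together cost $(1+O(\epsilon))r^\kappa$. Summing over all transmissions completes the proof. ■

Theorems 3 and 10 together determine the exponent.

*Corollary 11:* For fixed $d\ge2$ and $\kappa>1$, $L(\epsilon)=\epsilon^{-\gamma+o(1)}$ as $\epsilon\to0$. Equivalently, the worst-case ratio of the best menu system of size $L$ is $1+L^{-1/\gamma+o(1)}$ as $L\to\infty$.

## IV. SUMMARY

We studied unidirectional multicast when each node's power levels are chosen after the network is known but before the session is. For fixed $d\ge2$ and $\kappa>1$, two levels per node are necessary and sufficient for a constant ratio, and one suffices for a known source. A ratio of $1+\epsilon$ takes $\epsilon^{-\gamma+o(1)}$ levels in the worst case, however many nodes there are. In the plane with $\kappa\ge2$, switching off nodes of one constant-approximate broadcast serves every multicast from its source within a constant factor. Pruning a fixed tree cannot do this in general.

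The upper and lower bounds on $L(\epsilon)$ still differ by a factor $\epsilon^{-o(1)}$. The constants in Section III are large, and we have not tried to optimize them. It would be useful to know the best ratio attainable with two or three levels. The exponent for groups of bounded size, and the exponent for symmetric routing, also remain open.
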